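\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\begin{document}
\title{\textbf{On the Vague Limit Points of Random Measures with I.I.D. Locations}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\mu_n=\sum_{i=1}^n p_{i,n}\delta_{\theta_i}$, where the $\theta_i$ are i.i.d. with a continuous distribution $\Pi$ on $\mathbb R$ and the nonnegative weights are independent of them. Suppose that $p_{i,n}\to p_i$ for each $i$, with $\sum_i p_i<\infty$. We show that the possible sets of vague limit points of $(\mu_n)$ are exactly the translates by $\sum_i p_i\delta_{\theta_i}$ of the closed sets that are invariant under $\Pi$-preserving rearrangements.

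Suppose next that $\Pi$ has compact support, the weights sum to one, and the largest weight is at most $(c+o(1))/\log n$. As in the Erd\H{o}s--R\'enyi law, the limit points lie in the relative entropy ball of radius $c$ about $\Pi$. We prove a sharp converse. Every nonempty closed set that is invariant under $\Pi$-preserving Markov kernels and lies in the ball of radius
$$I(c)=\sup_{0<s<1}\Big\{sc-\log\frac{\pi s}{\sin \pi s}\Big\}$$
is the set of limit points of such a sequence, and this is false for every larger radius. Sharpness follows from an exact formula for the least $c$ that produces the set generated by a density with finitely many values.

\vspace{9pt}\noindent\textsc{Key words:} Cluster set, Erd\H{o}s--R\'enyi law, Majorization, Random measures, Vague convergence.

\vspace{9pt}\noindent\textbf{MSC 2020} Primary 60G57, 60F15; Secondary 28A33, 60F10.
\end{abstract}

\section{Introduction}

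Our aim is to find all the sets that can arise as the set of vague limit points of
\begin{equation}\label{mun}
\mu_n=\sum_{i=1}^n p_{i,n}\delta_{\theta_i}.
\end{equation}
Here $(\theta_i)_{i\ge1}$ is a single i.i.d. sequence with continuous distribution $\Pi$, used for every $n$, and the weights $p_{i,n}\ge0$ are independent of it. Such sums are used to approximate priors $\mu=\sum_i p_i\delta_{\theta_i}$ with $\sum_ip_i<\infty$, including the Dirichlet process (Ferguson, 1973) and the homogeneous beta process on a bounded interval (Hjort, 1990).

Al-Labadi (2016) proposed to verify $\mu_n\overset{v}\to\mu$ by checking convergence of the first $k$ terms for every fixed $k$. This amounts to $p_{i,n}\to p_i$ for every $i$. It is enough when the total masses also converge to that of $\mu$, but not in general: $p_{i,n}=1/n$ gives $\mu=0$ and $\mu_n\overset{v}\to\Pi$. What, then, does termwise convergence say about the limit points? We show that they form a set $\mu+C$, where $C$ depends on the weights but not on the realized locations. The set $C$ is closed and invariant under $\Pi$-preserving rearrangements, and there is no other restriction on it (Theorem \ref{general}).

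We then ask how small the weights can be while still producing a given $C$. For this question we assume that $\Pi$ has compact support, that the weights sum to one, and that the largest weight tends to zero. The possible sets are now the nonempty closed sets that are invariant under $\Pi$-preserving Markov kernels (Theorem \ref{null}). Put $c=\limsup_n(\log n)\max_ip_{i,n}$. If $C$ is generated by one density $f$ with finitely many values, the least possible $c$ is exactly
$$\int_0^\infty h\big(\Pi(f>t)\big)\,dt,\qquad h(a)=-a\log a-(1-a)\log(1-a)$$
(Theorem \ref{exact}). It follows that the Cram\'er transform $I(c)$ of the logistic distribution is the largest entropy radius within which every admissible set occurs (Theorem \ref{radii}).

Almost sure convergence of weighted averages of bounded i.i.d. variables is a classical subject; see Hill (1951). Erd\H{o}s and R\'enyi (1970) showed that convergence fails for windows of logarithmic length, and their argument bounds the relative entropy of every limit point by $c$. Bates (2024) proved that the empirical measures along lattice paths have a nonrandom set of limit points, and gave an entropy bound for it. These two works concern particular families of weights. Possible cluster sets of normalized partial sums are studied in Einmahl and Kuelbs (2014).

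The closest work to our quantitative results is that of Barvinok and Samorodnitsky (2007). For a family $X$ of $m$-element sets, they showed that $I(\Gamma/m)\le m^{-1}\log|X|\le\Gamma/m$, where $\Gamma$ is the expected maximum weight of a member of $X$ under i.i.d. logistic weights. The function $I$ and the role of the logistic distribution are due to them. Theorem \ref{exact} shows that prescribing the whole limit set can force a larger $c$ than these first moment arguments detect. For the set $\{(1-\epsilon)\Pi\le\nu\le(1+\epsilon)\Pi\}$ they give a lower bound of order $\epsilon^2$, whereas the least $c$ is $2\epsilon\log2$.

Section 2 characterizes the limit sets under termwise convergence. Section 3 treats small weights. Section 4 compares the exact values with the entropy bound in several examples, and Section 5 concludes. The standard inequalities that we use are stated in Appendix A.

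\section{Characterizing Vague Limit Points of Random Measures}

Let $S$ be the support of $\Pi$, and let $\mathcal M$ be the set of locally finite measures on $S$. We write $\nu(g)=\int g\,d\nu$, and $\nu_n\overset{v}\to\nu$ if $\nu_n(g)\to\nu(g)$ for every continuous $g$ with compact support. The \emph{limit set} $\mathcal L(\nu_n)$ consists of the limits of the vaguely convergent subsequences. It is closed. Since the weights are independent of the locations, we condition on the weights and regard them as constants.

\begin{definition}
A rearrangement is a Borel map $\varphi:S\to S$ that preserves $\Pi$ and is the identity outside a bounded set. A set $C\subset\mathcal M$ is invariant if $\nu\circ\varphi^{-1}\in C$ for every $\nu\in C$ and every rearrangement $\varphi$.
\end{definition}

Rearrangements are not identified modulo $\Pi$-null sets, so they can move the singular part of $\nu$.

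\begin{lemma}\label{zeroone}
Let $\xi_n=\sum_{i=1}^nq_{i,n}\delta_{\theta_i}$, where $0\le q_{i,n}\to0$ for each $i$. Then $\mathcal L(\xi_n)$ is almost surely equal to a nonrandom closed set.
\end{lemma}

\begin{proof}
The vague topology is separable and is induced by a metric $d(\nu,\nu')=\sum_j2^{-j}\min\{1,|\nu(g_j)-\nu'(g_j)|\}$, with $g_j$ continuous and compactly supported. Changing finitely many locations does not change $D(\nu)=\liminf_nd(\xi_n,\nu)$. By Kolmogorov's zero-one law, $D$ is almost surely nonrandom on a countable dense set. As $D$ is $1$-Lipschitz, it is almost surely a nonrandom function. Finally, $\mathcal L(\xi_n)=\{D=0\}$.
\end{proof}

For each $j\ge1$, fix a Borel partition $B_0,B_1,\ldots,B_N$ of $S$ in which $B_1,\ldots,B_N$ have positive $\Pi$-measure and diameter at most $1/j$, and cover $S\cap[-j,j]$. Such cells are obtained from the Voronoi cells of a maximal $1/(2j)$-separated subset of $S$. If $S$ is unbounded, then $\Pi(B_0)>0$. If $S$ is bounded, we take $B_0$ empty and omit the index $0$ throughout. Put
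$$\|\nu-\nu'\|_j=\sum_{l=1}^N|\nu(B_l)-\nu'(B_l)|.$$

\begin{lemma}\label{cells}
If $\nu_n\overset{v}\to\nu$, $j_n\to\infty$ and $\|\nu_n-\nu_n'\|_{j_n}\to0$, then $\nu'_n\overset{v}\to\nu$.
\end{lemma}

\begin{proof}
Let $g$ be continuous with compact support and modulus of continuity $\omega_g$. Let $G$ be the closed $1$-neighborhood of its support, and put $\epsilon_n=\|\nu_n-\nu'_n\|_{j_n}$. For large $n$,
$$|\nu_n(g)-\nu_n'(g)|\le\|g\|_\infty\epsilon_n+\omega_g(1/j_n)\big(2\nu_n(G)+\epsilon_n\big),$$
and $\nu_n(G)$ is bounded.
\end{proof}

In particular, a measure $\nu'$ belongs to the limit set in Lemma \ref{zeroone} as soon as
\begin{equation}\label{io}
\Pr\big(\|\xi_n-\nu'\|_j\le1/j\text{ for infinitely many }n\big)=1\quad\text{for every }j.
\end{equation}
In checking (\ref{io}), we may use a different i.i.d. sequence of locations with distribution $\Pi$ for each $j$.

\begin{theorem}\label{general}
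Let $\Pi$ be continuous, let $p_i\ge0$ satisfy $\sum_ip_i<\infty$, and put $\mu=\sum_ip_i\delta_{\theta_i}$.
\begin{enumerate}
\item If $p_{i,n}\to p_i$ for every $i$, then $\mathcal L(\mu_n)=\mu+C$ almost surely, for a nonrandom closed invariant set $C\subset\mathcal M$, possibly empty.
\item Every closed invariant set $C\subset\mathcal M$ arises in this way.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Put $q_{i,n}=(p_{i,n}-p_i)_+$. Then $\mu_n-\xi_n=\sum_{i\le n}(p_{i,n}\wedge p_i)\delta_{\theta_i}$ converges to $\mu$ in total variation. Hence $\mathcal L(\mu_n)=\mu+C$, with $C$ given by Lemma \ref{zeroone}.

Let $\nu\in C$ and let $\varphi$ be a rearrangement. Fix $j$ and $\delta>0$, and put $A_l=\varphi^{-1}(B_l)$. Then $\Pi(A_l)=\Pi(B_l)>0$, and $A_l$ is bounded for $l\ge1$. We replace these sets by sets whose boundaries carry little $\nu$-mass.

The support of $\Pi|_{A_l}$ is uncountable, so it contains a point that is not an atom of $\nu$. Thus there is an open interval $V_l$ with $\Pi(A_l\cap V_l)>0$ and $\nu(V_l)<\delta$. Choose a compact $W\subset S$ that contains $A_1,\ldots,A_N$ and satisfies $\Pi(S\setminus W)<\Pi(A_0\cap V_0)$. If $S$ is bounded, take $W=S$. Choose compact sets $K_l\subset(A_l\cap W)\setminus V_l$ with $\nu((A_l\cap W)\setminus K_l)<\delta$. They have disjoint bounded neighborhoods $G_l$, open in $S$, such that $\nu(\overline{G_l}\setminus K_l)<\delta$ and
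$$\Pi(G_l)<\Pi(B_l)\quad(l\ge1),\qquad \Pi(G_0)+\Pi(S\setminus W)<\Pi(B_0).$$
The set $Z=W\setminus\bigcup_lG_l$ is compact, and $\nu(Z)<(N+1)\delta$. Add $S\setminus(W\cup\bigcup_lG_l)$ to $G_0$. Since $\Pi$ has no atoms, we can then distribute $Z$ among the $G_l$ to obtain a partition $(A'_l)$ with $\Pi(A'_l)=\Pi(B_l)$. For $l\ge1$, the set $A_l'$ is bounded and
\begin{equation}\label{boundary}
\nu(A_l)-\delta\le\nu(\operatorname{int}A'_l)\le\nu(\overline{A'_l})\le\nu(A_l)+(N+2)\delta.
\end{equation}

When $\theta_i\in A'_l$, draw $\theta'_i$ from $\Pi(\cdot\mid B_l)$, independently for different $i$. The $\theta_i'$ are i.i.d. with distribution $\Pi$, and the corresponding sums satisfy $\xi'_n(B_l)=\xi_n(A'_l)$. Almost surely, a subsequence of $\xi_n$ converges to $\nu$. Along it, (\ref{boundary}) and the portmanteau theorem give
$$\limsup\|\xi'_n-\nu\circ\varphi^{-1}\|_j\le N(N+2)\delta.$$
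For small $\delta$ this proves (\ref{io}), so $\nu\circ\varphi^{-1}\in C$.

(2) We construct weights $q_{i,n}\to0$ with limit set $C$ and take $p_{i,n}=p_i+q_{i,n}$. If $C$ is empty, $q_{i,n}=n^{-1/2}$ will do. Otherwise we use the following claim.

\emph{Given $\nu\in C$ and $j$, there are finitely many weight vectors on finitely many locations such that, with probability at least $1-2^{-j}$, one of the resulting sums is within $1/j$ of $\nu$ and each of them is within $1/j$ of an element of $C$. Both distances are measured by $\|\cdot\|_j$.}

To prove it, let $\beta=\min_l\Pi(B_l)$. By the Lebesgue decomposition, there are a bounded Borel set $Y$ and a constant $L$ such that $\Pi(S\setminus Y)<\beta/2$ and $\nu\le L\Pi$ on $Y$. Take $0<\delta<\beta/4$ with $4(N+1)L\delta\le1/j$, and a large integer $M\ge1/\delta$. Choose $R_l\subset B_l\cap Y$ so that $\delta\le\Pi(R_l)\le2\delta$ and $M\Pi(B_l\setminus R_l)$ is an integer. Cut the sets $B_l\setminus R_l$ and the set $\bigcup_lR_l$ into a total of $M$ Borel pieces of measure $1/M$. If $S$ is unbounded, arrange that only one piece is unbounded, and give that piece weight $0$. Give each bounded piece $D$ the weight $\nu(D)$.

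The weight vectors are the $M!$ assignments of these pieces to $M$ locations. For large $M$, with probability at least $1-2^{-j}$, the proportion of locations in each $B_l$ is within $\delta$ of $\Pi(B_l)$. Suppose that this happens. Then some assignment places all pieces of $B_l\setminus R_l$ in $B_l$, for every $l$. Its distance from $\nu$ is at most $2\nu(\bigcup_lR_l)\le1/j$.

Now take any assignment. For $l\ge1$, let $A_l$ be the union of the bounded pieces placed in $B_l$, and let $A_0$ be the rest of $S$. The resulting sum gives mass $\nu(A_l)$ to $B_l$ for $l\ge1$, and $|\Pi(A_l)-\Pi(B_l)|\le2\delta$ for all $l$. Each $A_l$ with excess $\Pi$-measure satisfies $\Pi(A_l\cap Y)>2\delta$. By transferring subsets of $Y$ we therefore obtain a partition $(A'_l)$ with
$$\Pi(A_l')=\Pi(B_l),\qquad\sum_{l\ge1}|\nu(A'_l)-\nu(A_l)|\le4(N+1)L\delta\le1/j.$$
Let $\varphi$ be the identity on $A'_l\cap B_l$. On $A'_l\setminus B_l$, let it be a Borel map into $B_l$ that carries $\Pi|_{A_l'\setminus B_l}$ to $\Pi|_{B_l\setminus A'_l}$. A quantile transform, altered on a null set, provides such a map. Then $\varphi$ is a rearrangement and $\nu\circ\varphi^{-1}(B_l)=\nu(A'_l)$. This proves the claim.

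Choose $\nu_j\in C$ so that every member of a countable dense subset of $C$ occurs infinitely often. At stage $j$, apply the claim to $(\nu_j,j)$ on a new block of indices, and list its weight vectors as consecutive rows $(q_{i,n})_i$. Before each stage, repeat the previous row (initially the zero row) until $n$ exceeds all the indices in the new block. Each index is used in finitely many rows, so $q_{i,n}\to0$. The Borel--Cantelli lemma and Lemma \ref{cells} show that $\mathcal L(\xi_n)=C$ almost surely.
\end{proof}

\section{Limit Points under Small Weights}

From now on $S$ is compact, and all limit sets lie in the compact space $\mathcal P$ of probability measures on $S$.

\begin{definition}
The weights form a null array if $\sum_ip_{i,n}=1$ and $\max_ip_{i,n}\to0$. The granularity of a null array is $\limsup_n(\log n)\max_ip_{i,n}$. A set $C\subset\mathcal P$ is solid if $\nu K\in C$ for every $\nu\in C$ and every Markov kernel $K$ on $S$ with $\Pi K=\Pi$.
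\end{definition}

The relation between $\nu$ and $\nu K$ is majorization relative to $\Pi$; see Blackwell (1953) and Ryff (1965). By Lemma \ref{zeroone}, a null array has a nonrandom closed limit set, which is nonempty by compactness.

\begin{lemma}\label{solid}
The limit set of a null array is solid.
\end{lemma}

\begin{proof}
Let $\nu$ be a limit point, let $\Pi K=\Pi$, and fix $j$ and $\delta>0$. Approximate the functions $K(\cdot,B_l)$ in $L^1(\nu+\Pi)$ by continuous functions $g'_l\ge0$ with sum $1$, and put
$$g_l=(1-\delta)g'_l+\Pi(B_l)-(1-\delta)\Pi(g'_l).$$
Then $\sum_lg_l=1$ and $\Pi(g_l)=\Pi(B_l)$. If $\delta$ is small and the approximation is close enough, then also $g_l\ge0$ and $\sum_l|\nu(g_l)-\nu K(B_l)|<1/j$.

Given the locations, draw the $\theta'_i$ independently from $\sum_lg_l(\theta_i)\Pi(\cdot\mid B_l)$. Unconditionally, they are i.i.d. with distribution $\Pi$. The corresponding mass $\mu'_n(B_l)$ has conditional mean $\mu_n(g_l)$ and conditional variance at most $\max_ip_{i,n}$. Along a subsequence with $\mu_n\overset{v}\to\nu$, it therefore tends to $\nu(g_l)$ in conditional probability. This gives (\ref{io}) for $\nu K$.
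\end{proof}

For $\nu\in\mathcal P$ with density $f$ with respect to $\Pi$, put
$$H(\nu)=\int f\log f\,d\Pi,\qquad\mathcal E(\nu)=\int_0^\infty h\big(\Pi(f>t)\big)\,dt.$$
Put $H(\nu)=\infty$ if there is no density. Let $[\nu]$ be the smallest closed solid set containing $\nu$.

Call $\nu$ \emph{simple} if $f$ takes finitely many values $0\le f_1<\cdots<f_r$, on sets of $\Pi$-measures $\pi_1,\ldots,\pi_r>0$. In this case
\begin{equation}\label{hull}
[\nu]=\Big\{\sum_{k=1}^rf_k\zeta_k:\ \zeta_k\ge0,\ \zeta_k(S)=\pi_k,\ \sum_k\zeta_k=\Pi\Big\}.
\end{equation}
Indeed, the right side is compact and convex, and it equals $\{\nu K:\Pi K=\Pi\}$. For one inclusion take $\zeta_k=(\Pi|_{\{f=f_k\}})K$, and for the other take $K(x,\cdot)=\zeta_k/\pi_k$ on $\{f=f_k\}$. With $f_0=0$, put $s_l=f_{l+1}-f_l$ and $a_l=\pi_{l+1}+\cdots+\pi_r$ for $0\le l<r$. Then
$$\sum_{l=0}^{r-1}s_la_l=1,\qquad\mathcal E(\nu)=\sum_{l=1}^{r-1}s_lh(a_l).$$

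The next construction is modeled on the decomposition of a permutohedron into a Minkowski sum of hypersimplices; see Postnikov (2009).

\begin{lemma}\label{build}
Let $\nu_1,\nu_2,\ldots$ be simple, and let $\lambda_n\to\infty$. There is a null array whose limit set is the closure of $\bigcup_j[\nu_j]$, whose granularity is at most $\sup_j\mathcal E(\nu_j)$, and which satisfies $\max_ip_{i,n}\le\lambda_n/\log n$ for large $n$. The nonzero weights in each row are equal.
\end{lemma}

\begin{proof}
For a simple $\nu$ and a large integer $m$, take consecutive blocks of indices of sizes $M_l=\lfloor s_lm\rfloor$, $0\le l<r$. Let $\mathcal R(\nu,m)$ be the family of subsamples formed by choosing $\lfloor a_lM_l\rfloor$ indices from block $l$, for every $l$. Each subsample has size $m+O(1)$, and
$$\log|\mathcal R(\nu,m)|\le m\mathcal E(\nu)+o(m).$$

Let $m\to\infty$. By Hoeffding's inequality and the Borel--Cantelli lemma, the average of any fixed bounded function over a block with $s_l>0$ converges almost surely to its $\Pi$-mean. Choosing from block $l$ the locations where $f\ge f_{l+1}$, and adjusting $o(m)$ of them, gives subsamples whose empirical measures converge to $\nu$.

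On the other hand, every limit of empirical measures of subsamples in $\mathcal R(\nu,m)$ has the form $\nu'=\sum_ls_l\eta_l$, with $0\le\eta_l\le\Pi$ and $\eta_l(S)=a_l$. Given a continuous $g$, choose nested sets $G_l$ of measures $a_l$ on which $g$ is largest. Then $\nu'(g)\le\sum_ls_l\int_{G_l}g\,d\Pi$, and $\sum_ls_l\Pi|_{G_l}\in[\nu]$ by (\ref{hull}). Since $[\nu]$ is compact and convex, the Hahn--Banach theorem gives $\nu'\in[\nu]$.

We may assume that each $\nu_j$ is repeated infinitely often. Choose $m_1<m_2<\cdots$ so that, for $m\ge m_j$, the family $\mathcal R(\nu_j,m)$ has at most $\exp\{m(\mathcal E(\nu_j)+1/j)\}$ members, each contained in $\{1,\ldots,m^2\}$ and of size at least $mj/(j+1)$. We also require that, with probability at least $1-2^{-j}$, the following holds for all $m\ge m_j$: in the metric $d$, all its empirical measures are within $1/j$ of $[\nu_j]$, and one is within $1/j$ of $\nu_j$.

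For $m=m_1,m_1+1,\ldots$, list as rows the uniform weights on the members of $\mathcal R(\nu_j,m)$, where $m_j\le m<m_{j+1}$. Start stage $m$ no earlier than row $m^2$, and fill any gap by repeating the previous row (initially $\delta_{\theta_1}$). The limit set lies in the closure of $\bigcup_j[\nu_j]$ and contains every $\nu_j$. By Lemma \ref{solid}, it equals this closure.

A row of stage $m$ has index $n$ at most $(m+1)^2$ plus the total size of the families used so far. This gives the bound on the granularity. It also shows that, for $m_j\le m<m_{j+1}$, the quantity $(\log n)\max_ip_{i,n}$ is bounded by a constant depending only on $\nu_1,\ldots,\nu_j$. We may choose $m_j$ so large that $\lambda_n$ exceeds this constant for $n\ge m_j$.
\end{proof}

\begin{theorem}\label{null}
Let $\Pi$ be continuous with compact support. A set $C\subset\mathcal P$ is the limit set of a null array if and only if it is nonempty, closed and solid. For any $\lambda_n\to\infty$, the array can be chosen with $\max_ip_{i,n}\le\lambda_n/\log n$ for large $n$.
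\end{theorem}

\begin{proof}
Necessity was proved above. If $C$ is solid and $\nu\in C$, then $\sum_l\nu(B_l)\Pi(\cdot\mid B_l)\in C$. Hence simple measures are dense in $C$. Apply Lemma \ref{build} to a dense sequence of them.
\end{proof}

We now show that, for a single simple measure, no choice of weights improves on Lemma \ref{build}.

\begin{theorem}\label{exact}
Let $\Pi$ be continuous with compact support, and let $\nu$ be simple. The least granularity of a null array with limit set $[\nu]$ is $\mathcal E(\nu)$.
\end{theorem}

In Lemma \ref{build}, each index belongs to a fixed block, and its weight is a monotone function of the value of $f$ at its location. The proof finds a similar structure in an arbitrary array. We resample the locations many times and select a nearly optimal row for each sample, in such a way that most indices respond by the same monotone function every time. We then count the rows that this requires.

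\medskip
\begin{proof}
Lemma \ref{build} gives an array of granularity at most $\mathcal E(\nu)$. Conversely, take a null array with limit set $[\nu]$ and granularity $c<c'<\infty$. We must show that $\mathcal E(\nu)\le c'$, and we may assume that $r\ge2$.

\medskip\noindent\emph{Step 1: finite families of rows.}
Fix $\rho>1$ with $\rho c<c'$. For an integer $j$, put $m=\rho^{j+1}/c'$. Let $\mathcal F$ be the set of vectors $x=(mp_{i,n})_i$ with $\rho^j\le\log n<\rho^{j+1}$, padded with zeros to a common finite length. For large $j$,
\begin{equation}\label{family}
0\le x_i\le1,\qquad\sum_ix_i=m,\qquad\log|\mathcal F|\le c'm.
\end{equation}
Unless stated otherwise, limits are taken as $j\to\infty$.

Let $(\Omega,P)$ be a fixed finite probability space with positive point masses, carrying a variable $k$ with distribution $(\pi_1,\ldots,\pi_r)$. Let $\omega_i$ be i.i.d. with distribution $P$. Define probability measures on $\Omega$ by
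$$\hat x(B)=\frac1m\sum_ix_i\mathbf 1\{\omega_i\in B\},\qquad Q(w)=f_{k(w)}P(w).$$
Call $B$ an \emph{upper set} if $\{k>l\}\subset B\subset\{k\ge l\}$ for some $l\in\{1,\ldots,r\}$. Let $\varepsilon\ge0$ be the maximum of $\hat x(B)-Q(B)$ over $x\in\mathcal F$ and upper sets $B$.

Realize $\omega_i$ as a function of $\theta_i$ by cutting $S$ into intervals. For an upper set $B$, every measure in (\ref{hull}) gives the corresponding subset of $S$ a mass at most
$$f_lP(B)+\sum_{k>l}(f_k-f_l)\pi_k=Q(B),$$
and gives its boundary no mass. Hence $\varepsilon\to0$ almost surely. It follows that $E\varepsilon\to0$, however the $\omega_i$ are realized.

Put $\Psi=\sum_kkf_k\pi_k$, and define the \emph{deficit} of $x$ by
$$\Delta(x)=\Psi-\frac1m\sum_ik(\omega_i)x_i=\sum_{l=0}^{r-1}\big(Q(k>l)-\hat x(k>l)\big)\ge-r\varepsilon.$$
In the above realization, the measure with density $f_{k(\cdot)}$ belongs to $[\nu]$. Thus $\liminf_j\min_x\Delta(x)\le0$ almost surely. By (\ref{conc}), the probability that $\min_x\Delta(x)$ is below its mean by more than $t$ is at most $\exp\{-mt^2/(8r^2)\}$, which is summable in $j$. So $\liminf_jE\min_x\Delta(x)\le0$. From now on we restrict $j$ to a subsequence along which
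\begin{equation}\label{attain}
E\big|\min_x\Delta(x)\big|\to0.
\end{equation}
This subsequence does not depend on $\Omega$.

Suppose that $\{k>l\}\subset B\subset B'\subset\{k\ge l\}$, and that $\hat x(B)\ge Q(B)-\delta$ and $\hat x(B')\ge Q(B')-\delta$. For $A\subset B'\setminus B$, both $B\cup A$ and $B'\setminus A$ are upper sets. Therefore
\begin{equation}\label{sandwich}
|\hat x(A)-Q(A)|\le\delta+\varepsilon.
\end{equation}
Taking $B=\{k>l\}$ and $B'=\{k\ge l\}$ gives
\begin{equation}\label{rigid}
|\hat x(w)-Q(w)|\le\Delta(x)+(r+1)\varepsilon\qquad(x\in\mathcal F,\ w\in\Omega).
\end{equation}

\medskip\noindent\emph{Step 2: compatible rows for resampled locations.}
Let $e$ be uniform on $\{-1,0,1\}$ and independent of $k$, and put $y=k+e/2$. Alternately drawing $y$ given $k$ and $k$ given $y$ produces a sequence $k_1,y_1,k_2,y_2,\ldots$. The chain $(k_t)$ is stationary, irreducible and aperiodic, and its possible paths are those with $|k_{t+1}-k_t|\le1$. If $y_t$ is an integer, then $k_t=k_{t+1}=y_t$.

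Fix $T\ge2$. Let $(\Omega,P)$ be the space of possible values of
$$w=(k_1,y_1,\ldots,y_{T-1},k_T,\ b_1,\ldots,b_T),$$
where the $b_t\in\{0,1\}$ are independent fair bits, independent of the chain. Step 1 applies with any $k_t$ in the role of $k$. For $u\in[0,1]^T$, put
$$U(u,w)=\sum_t(k_t+b_t)u^t,\qquad V(u,w)=\sum_tk_tu^t-\sum_{t<T:\ y_t\in\mathbb Z}(u^t-u^{t+1})^2.$$
For $\mathbf x=(x^1,\ldots,x^T)\in\mathcal F^T$, write $\mathbf x_i=(x_i^1,\ldots,x_i^T)$ and $\bar U(\mathbf x)=m^{-1}\sum_iU(\mathbf x_i,\omega_i)$. Define $\bar V$ in the same way. We claim that
\begin{equation}\label{compatible}
E\max_{\mathbf x}\bar V(\mathbf x)\to T\Psi.
\end{equation}
The upper bound follows from $\Delta\ge-r\varepsilon$.

For the lower bound, first consider one i.i.d. configuration $(\mathbf k,\mathbf y)$ of pairs distributed as $(k,y)$. Let $x(\mathbf k)$ minimize the deficit. Let $\mathcal G(\mathbf y)$ be the set of $x\in\mathcal F$ such that $\hat x(B)\ge Q(B)-\delta_m$ for all the sets $B=\{y>l\}$ and $B=\{y\ge l\}$, $1\le l\le r$. It depends on $\mathbf y$ only. By (\ref{attain}) and (\ref{rigid}), we can choose $\delta_m\to0$ so that, with probability tending to one,
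\begin{equation}\label{good}
\Delta(x(\mathbf k))\le\delta_m\quad\text{and}\quad x(\mathbf k)\in\mathcal G(\mathbf y).
\end{equation}

Attach an independent random sign $\sigma_i$ to each index, and apply (\ref{sandwich}) on the space of triples $(k,y,\sigma)$ with $A=\{y=l,\ \sigma=\pm1\}$. This gives
$$\Big|\sum_{i:\ \mathbf y_i\in\mathbb Z}\sigma_ix_i\Big|\le2rm(\delta_m+\varepsilon)\qquad\text{for all }x\in\mathcal G(\mathbf y).$$
Hence there are $\alpha_m\to0$ such that, with probability tending to one, the conditional mean given $\mathbf y$ of the maximum of these sums is at most $\alpha_m^2m$. For such $\mathbf y$ and large $m$, apply (\ref{sudakov}) to a maximal $\sqrt{\alpha_mm}$-separated set. It shows that the restrictions of the vectors in $\mathcal G(\mathbf y)$ to $\{i:\mathbf y_i\in\mathbb Z\}$ can be covered by $M=\lceil e^{\alpha_mm}\rceil$ Euclidean balls of radius $\sqrt{\alpha_mm}$. Fix such a cover for each such $\mathbf y$. If $\mathbf y$ has a cover and (\ref{good}) holds, let $z(\mathbf k,\mathbf y)\in\{1,\ldots,M\}$ be the number of the first ball containing the restriction of $x(\mathbf k)$. Otherwise put $z=0$. Then $\Pr(z=0)\to0$.

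Now consider the chain of configurations $\mathbf k^1,\mathbf y^1,\ldots,\mathbf k^T$, and the event
$$\mathcal A=\big\{z(\mathbf k^t,\mathbf y^t)=z(\mathbf k^{t+1},\mathbf y^t)\ne0\text{ for all }t<T\big\}.$$
To bound its probability, modify the chain. With $z^t=z(\mathbf k^t,\mathbf y^t)$, draw $\mathbf k^{t+1}$ from the conditional distribution of $\mathbf k$ given $(\mathbf y,z)=(\mathbf y^t,z^t)$. By induction, each pair $(\mathbf k^t,\mathbf y^t)$ keeps its distribution. On the paths of the modified chain, the likelihood ratio with respect to the original chain is $\prod_{t<T}\Pr(z=z^t\mid\mathbf y=\mathbf y^t)^{-1}$. For each $t$, the probability that $z^t\neq0$ and the $t$-th factor exceeds $4TM$ is at most $1/(4T)$. So, for large $m$, the modified chain has probability at least $1/2$ of lying in $\mathcal A$ with likelihood ratio at most $(4TM)^T$. For the original chain, this gives
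$$\Pr(\mathcal A)\ge\tfrac12(4TM)^{-T}=e^{-o(m)}.$$

On $\mathcal A$, the rows $x^t=x(\mathbf k^t)$ satisfy $\bar V\ge T\Psi-T\delta_m-4T\alpha_m$. Since $|V(u,w)|\le(r+2)\sum_tu^t$, it follows from (\ref{family}) and (\ref{conc}) that $\max\bar V$ exceeds its mean by any fixed amount with probability exponentially small in $m$. Together these facts prove (\ref{compatible}).

\medskip\noindent\emph{Step 3: one response function for each index.}
Suppose that a random $\mathbf x\in\mathcal F^T$ satisfies $E\bar V(\mathbf x)\to T\Psi$. Then its $T$ deficits and the quadratic term of $\bar V$ tend to zero in mean. By (\ref{rigid}),
\begin{equation}\label{profile}
E\hat x^t(w)\to f_{k_t(w)}P(w)\qquad\text{for all }t\text{ and }w,
\end{equation}
and so $E\bar U(\mathbf x)\to T(\Psi+1/2)$. In particular, this holds for the maximizer of $\bar V$. Also, the sets $\{k_t+b_t>l\}$ are upper sets for $k_t$, so $E\max\bar U\le T(\Psi+1/2)+o(1)$.

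From now on, let $\mathbf x$ maximize $\bar U+\tau\bar V$, with a fixed rule for ties. Comparison with the maximizer of $\bar V$ gives $E\bar V(\mathbf x)\ge T\Psi-o(1)/\tau$, uniformly in $0<\tau\le1$. Let $\tau=\tau_m\to0$ so slowly that $E\bar V(\mathbf x)\to T\Psi$.

As in the cavity method, we vary one coordinate at a time. Put $W=U+\tau V$. When $\omega_i$ is replaced by $w$, let $\Phi_i(w)$ be the maximum of $m(\bar U+\tau\bar V)$, and let $X_i(w)\in[0,1]^T$ be the $i$-th coordinate of the maximizer. These variables are independent of $\omega_i$, and $\mathbf x_i=X_i(\omega_i)$. For families of random variables indexed by $i$, write
$$\langle A\rangle=\frac1m\sum_iEA_i,\qquad A\approx A'\ \text{ if }\ \langle|A-A'|\rangle\to0.$$
By independence, (\ref{profile}) says that
\begin{equation}\label{means}
\langle X^t(w)\rangle\to f_{k_t(w)}.
\end{equation}

Using the maximizer for $w$ as a competitor for $w'$ shows that
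$$D_i(w,w'):=\Phi_i(w')-\Phi_i(w)-W(X_i(w),w')+W(X_i(w),w)\ge0.$$
Put $v(w)=(k_t+b_t)_{t\le T}$. Since $\tau\to0$ and the averages in (\ref{means}) are bounded,
\begin{equation}\label{monotone}
0\le D(w,w')+D(w',w)\approx\big(X(w')-X(w)\big)\cdot\big(v(w')-v(w)\big).
\end{equation}
Suppose that $w$ and $w'$ have the same path $(k_t)$, or that $v(w)=v(w')$. In both cases the average of the right side tends to zero; in the first case this is by (\ref{means}). As $D\ge0$, we get $D(w,w')\approx0$, that is,
\begin{equation}\label{affine}
\Phi(w')-\Phi(w)\approx X(w)\cdot\big(v(w')-v(w)\big).
\end{equation}

Fix $t$. Let $w_0,w_1$ have the same path as $w$ and differ from each other only in that $b_t=0$ and $b_t=1$, respectively. By (\ref{affine}),
$$X^t(w)\approx\Phi(w_1)-\Phi(w_0).$$
Thus, up to $\approx$, $X^t(w)$ depends only on the path of $w$. Suppose next that the path of $w'$ is obtained from that of $w$ by raising one value $k_s$, $s\ne t$, by $1$. Choose $w_0,w_1$ with $b_s=1$, and choose $w_0',w_1'$ with the path of $w'$, with $b_s=0$, and with the other bits unchanged. Then $v(w_0)=v(w'_0)$ and $v(w_1)=v(w'_1)$, so (\ref{affine}) gives $X^t(w)\approx X^t(w')$.

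Any possible path can be turned into the constant path with value $k_t$ through possible paths, by repeatedly moving a value farthest from $k_t$ one step toward $k_t$. Let $w^{(l)}$ be the point of $\Omega$ with all $k_s$ and $y_s$ equal to $l$ and all bits zero. We have shown that
$$X^t(w)\approx X^t\big(w^{(k_t(w))}\big).$$

The quadratic term of $\bar V(\mathbf x)$ tends to zero in mean, so
$$\big\langle\big(X^t(w^{(l)})-X^{t+1}(w^{(l)})\big)^2\big\rangle\to0.$$
Fix $\eta\in(0,1)$. For $u,u'\ge0$ we have $|(u-\eta)_+-(u'-\eta)_+|\le|u-u'|\sqrt{(u+u')/\eta}$. Put $R_i(l)=(X_i^1(w^{(l)})-\eta)_+$. The Cauchy--Schwarz inequality now gives
\begin{equation}\label{response}
\big(X^t(w)-\eta\big)_+\approx R\big(k_t(w)\big)\qquad\text{for all }t\text{ and }w.
\end{equation}
Apply (\ref{monotone}) to $w^{(l)}$ and a point with path $(l+1,l,\ldots,l)$ and all bits zero. This gives $(R(l)-R(l+1))_+\approx0$. Replacing $R_i$ by its running maximum, we may therefore assume that each $R_i$ is nondecreasing, and (\ref{response}) still holds.

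It remains to bound the effect of the truncation at $\eta$. Every $x\in\mathcal F$ satisfies $\sum_i(x_i\wedge\eta)^2\le\eta m$. Hence, by (\ref{hoeffding}),
$$\frac1mE\Big|\sum_i(x_i^1\wedge\eta)\big(\mathbf 1\{\omega_i=w\}-P(w)\big)\Big|=O(\sqrt\eta).$$
So $\langle X^1(w)\wedge\eta\rangle$ is within $O(\sqrt\eta)$ of a number that does not depend on $w$. The implied constants depend only on $c'$ and $(\Omega,P)$. Together with (\ref{means}), this yields
\begin{equation}\label{jumps}
\langle R(l+1)-R(l)\rangle=s_l+O(\sqrt\eta)+o(1),\qquad1\le l<r.
\end{equation}

\medskip\noindent\emph{Step 4: counting the rows.}
Take $T=Jq$, for integers $J,q\ge2$. For $1\le l<r$, let
$$A_l(w)=\{t\in\{q,2q,\ldots,Jq\}:k_t(w)>l\}.$$
For a nonempty proper subset $A$ of $\{q,2q,\ldots,Jq\}$, put
$$\gamma(A,w)=\log\Big\{\frac1r\Big(1+\sum_{l=1}^{r-1}\frac{\mathbf 1\{A_l(w)=A\}}{P(A_l=A)}\Big)\Big\},$$
with $0/0=0$. Put $\gamma=0$ for the other two subsets. Then $\sum_wP(w)e^{\gamma(A,w)}\le1$ for every $A$. By Jensen's inequality, the function
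$$G(u,w)=\int_0^1\gamma\big(\{t\in\{q,2q,\ldots,Jq\}:u^t>s\},w\big)\,ds$$
also satisfies $\sum_wP(w)e^{G(u,w)}\le1$ for every $u$. It involves only $J$ coordinates of $u$. Applying (\ref{union}) to the $|\mathcal F|^J$ possible choices of the corresponding rows gives
\begin{equation}\label{count}
Jc'\ge\frac1mE\sum_iG\big((\mathbf x_i-\eta)_+,\omega_i\big)=\sum_wP(w)\big\langle G\big((X(w)-\eta)_+,w\big)\big\rangle,
\end{equation}
where the positive parts are taken coordinatewise.

The function $G$ is Lipschitz in $u$. If $u^t=R(k_t(w))$ for all $t$, with $R$ nondecreasing and $[0,1]$-valued, then
$$G(u,w)=\sum_{l=1}^{r-1}\big(R(l+1)-R(l)\big)\gamma(A_l(w),w).$$
Insert (\ref{response}) and (\ref{jumps}) in (\ref{count}). Let $m\to\infty$ and then $\eta\to0$. We obtain
$$Jc'\ge\sum_{l=1}^{r-1}s_l\sum_wP(w)\gamma(A_l(w),w)\ge\sum_{l=1}^{r-1}s_l\big(\operatorname{Ent}(A_l)-1-\log r\big).$$
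Here $\operatorname{Ent}$ is Shannon entropy, to which the two excluded subsets contribute less than $1$. As $q\to\infty$, the variables $k_q,\ldots,k_{Jq}$ become independent, so $\operatorname{Ent}(A_l)\to Jh(a_l)$. Dividing by $J$ and letting $J\to\infty$ gives $c'\ge\sum_ls_lh(a_l)=\mathcal E(\nu)$.
\end{proof}

Let $\ell(u)=\log\{u/(1-u)\}$. The standard logistic distribution has cumulant generating function
$$\Lambda(s)=\log\int_0^1e^{s\ell(u)}du=\log\frac{\pi s}{\sin\pi s},\qquad0<s<1.$$
Its derivative increases continuously from $0$ to $\infty$. Hence $I(c)=\sup_{0<s<1}\{sc-\Lambda(s)\}$ is an increasing homeomorphism of $[0,\infty)$. One has $I(c)\sim3c^2/(2\pi^2)$ as $c\to0$, and $I(c)=c-\log c-1+o(1)$ as $c\to\infty$.

The first part of the next theorem is the Erd\H{o}s--R\'enyi law, included for comparison. The other two parts are its converse.

\begin{theorem}\label{radii}
Let $\Pi$ be continuous with compact support, and let $0<c<\infty$. Consider the null arrays of granularity at most $c$.
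\begin{enumerate}
\item Each has its limit set inside $\{H\le c\}$, and one has this whole ball as its limit set.
\item Every nonempty closed solid subset of $\{H\le I(c)\}$ is the limit set of one of them.
\item For every $b>I(c)$, some nonempty closed solid subset of $\{H\le b\}$ is the limit set of none of them.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Let $c<c'<c''$, let $g$ be continuous, and put $m=(\log n)/c'$. For large $n$ we have $mp_{i,n}\le1$, so Jensen's inequality gives $Ee^{m\mu_n(g)}\le\Pi(e^g)^m$. Thus
$$\Pr\big(\mu_n(g)>\log\Pi(e^g)+c''\big)\le n^{-c''/c'},$$
which is summable. By (\ref{dv}), every limit point has $H\le c$.

Now let $\mu_n$, for large $n$, be the empirical measure of the last $\lceil(\log n)/c\rceil$ of the first $n$ locations. If $H(\nu)<c$, Sanov's theorem gives a $\delta>0$ such that $\mu_n$ lies in any given neighborhood of $\nu$ with probability at least $n^{-1+\delta}$, for large $n$. Each range $[2^j,2^{j+1})$ contains of the order of $2^j/j$ disjoint windows. By the second Borel--Cantelli lemma, $\nu$ is a limit point. Mixing with $\Pi$ shows that such $\nu$ are dense in $\{H\le c\}$.

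(2) Let $\nu$ be simple, and let $f^*$ be the increasing rearrangement of its density on $(0,1)$. Since $\int_{1-a}^1\ell(u)\,du=h(a)$,
\begin{equation}\label{logit}
\mathcal E(\nu)=\int_0^1f^*(u)\ell(u)\,du.
\end{equation}
By Jensen's inequality, $s\mathcal E(\nu)-H(\nu)\le\Lambda(s)$ for $0<s<1$. Thus $I(\mathcal E(\nu))\le H(\nu)$, and $H(\nu)\le I(c)$ implies $\mathcal E(\nu)\le c$. Apply Lemma \ref{build} to a dense sequence of simple members of the given set.

(3) Choose $s$ with $\Lambda'(s)>c$ and $I(\Lambda'(s))\le b$. Let $F$ be the distribution function of $\Pi$, put $f^*=\exp\{s\ell-\Lambda(s)\}$, and let $\nu$ have density $f^*\circ F$. By Fubini's theorem, (\ref{logit}) remains valid. Hence $\mathcal E(\nu)=\Lambda'(s)>c$ and $H(\nu)=s\Lambda'(s)-\Lambda(s)\le b$.

Averaging $f^*$ over the dyadic intervals of length $2^{-j}$ gives simple measures $\nu_j$ with $H(\nu_j)\le b$. Their densities converge in $L^1(\Pi)$, so Fatou's lemma gives $\mathcal E(\nu_j)>c$ for large $j$. Kernels that preserve $\Pi$ do not increase $H$, so $[\nu_j]\subset\{H\le b\}$. By Theorem \ref{exact}, $[\nu_j]$ is not a limit set at granularity $c$ or less.
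\end{proof}

\section{Examples: Comparison to the Entropy Bound}

Several neighborhoods of $\Pi$ that are used in robust Bayesian analysis are closed and solid. Table 1 compares their least granularity with the lower bound $\sup_{\nu\in C}H(\nu)$. The first and last rows follow from Theorems \ref{null} and \ref{radii}. By (\ref{hull}), the two middle sets are generated by densities with two values, so Theorem \ref{exact} applies to them.

\begin{table}[htbp]
\caption{The entropy bound and the least granularity for four subsets of $\mathcal P$. Here $b>0$ and $0<a,\epsilon<1$.}
\begin{center}
\begin{tabular}{lll}
\hline\hline
Limit set & Entropy bound & Least granularity\\
\hline
$H(\nu)\le b$ & $b$ & $b$\\[3pt]
$\nu\le\Pi/a$ & $\log(1/a)$ & $h(a)/a$\\[3pt]
$(1-\epsilon)\Pi\le\nu\le(1+\epsilon)\Pi$ & $\log2-h\big(\frac{1+\epsilon}2\big)$ & $2\epsilon\log2$\\[3pt]
$\nu\ge(1-\epsilon)\Pi$ & $\infty$ & $\infty$\\
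\hline
\end{tabular}
\end{center}
\end{table}

A smaller set can thus require larger weights. For $\epsilon=0.1$, every measure in the band of the third row is a limit point of moving windows of length about $200\log n$. An array whose limit set is the band itself must, infinitely often, use a weight of at least about $0.139/\log n$, which is more than $27$ times as large.

The assumption that $\nu$ is simple cannot be removed from Theorem \ref{exact}. Let $\nu$ have density $2F$, so that $\mathcal E(\nu)=1$. For each $m$, divide $2m$ locations into pairs, and list the $2^m$ subsamples that take one location from each pair. This array has granularity $\log2<1$. Taking the larger location of each pair shows that $\nu$ is a limit point. For continuous $g$, every limit point $\nu'$ satisfies $\nu'(g)\le E\max\{g(\theta_1),g(\theta_2)\}$. The right side equals $\nu K(g)$ for a $\Pi$-preserving kernel $K$ that orders the locations by the value of $g$. The measures $\nu K$ form a convex set, so the Hahn--Banach theorem gives $\nu'\in[\nu]$. By Lemma \ref{solid}, the limit set is $[\nu]$.

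\section{Conclusions}

When the weights in (\ref{mun}) converge termwise to a summable sequence, the limit set is $\mu+C$, and the only constraints on $C$ are closedness and rearrangement invariance. For null arrays and compactly supported $\Pi$, the limit sets are the nonempty closed solid sets. Such a set $C$ can be produced by weights of order $1/\log n$ if and only if $b=\sup_CH$ is finite. The infimum of the granularities that produce it then lies between $b$ and $I^{-1}(b)$, and neither bound can be improved as a function of $b$. We have computed it for entropy balls and for sets generated by a simple measure. We do not have a formula for an arbitrary solid set.

\appendix

\section{Other Results Used in the Proofs}

All families of random variables and vectors below are finite.

\smallskip
\noindent\textbf{$\bullet$ Concentration of maxima.} Let $\omega_i$ be independent, let $Z=\max_a\sum_ig_{a,i}(\omega_i)$, and suppose that $\sum_i\|g_{a,i}\|_\infty^2\le v$ for every $a$. Then
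\begin{equation}\label{conc}
\Pr(Z>EZ+t)\le e^{-t^2/(8v)},\qquad t>0.
\end{equation}
This follows from Boucheron, Lugosi and Massart (2013, Theorem 6.7), since changing $\omega_i$ lowers $Z$ by at most $2\|g_{a,i}\|_\infty$, where $a$ is a maximizer.

\smallskip
\noindent\textbf{$\bullet$ Sudakov minoration for random signs.} There is a universal constant $L$ with the following property (Talagrand, 2014, Section 5.3). If $x^1,\ldots,x^M$ have entries in $[-1,1]$ and pairwise Euclidean distances at least $\delta$, and the $\sigma_i$ are independent random signs, then
\begin{equation}\label{sudakov}
E\max_{a\le M}\sum_i\sigma_ix_i^a\ge\frac1L\min\big\{\delta\sqrt{\log M},\ \delta^2\big\}.
\end{equation}

\smallskip
\noindent\textbf{$\bullet$ Maximal inequalities.} If $Ee^{Z_a}\le1$ for $a=1,\ldots,M$, then Jensen's inequality gives
\begin{equation}\label{union}
E\max_aZ_a\le\log M.
\end{equation}
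If the $Y_i$ are independent, centered and bounded by $1$ in absolute value, and $\sum_i(x_i^a)^2\le v$ for every $a\le M$, then Hoeffding's lemma and (\ref{union}) give
\begin{equation}\label{hoeffding}
E\max_a\Big|\sum_ix_i^aY_i\Big|\le\sqrt{2v\log(2M)}.
\end{equation}

\smallskip
\noindent\textbf{$\bullet$ Relative entropy.} For compact $S$ and $\nu\in\mathcal P$,
\begin{equation}\label{dv}
H(\nu)=\sup\big\{\nu(g)-\log\Pi(e^g):g\text{ continuous}\big\}.
\end{equation}
By Sanov's theorem, the empirical measure of $m$ i.i.d. locations lies in a given neighborhood of $\nu$ with probability at least $\exp\{-mH(\nu)-o(m)\}$. For both facts see Dembo and Zeitouni (1998, Section 6.2).

\end{document}
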